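# Learning Continuous Games from the Sign of the Residual: Polynomial under Smooth Pseudo-Monotonicity, Exponential under Variational Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual methods for bandit learning in games are driven by the difference between two consecutive costs. We study players who receive only the sign of this difference, after heterogeneous delays with a known sublinear bound. For pseudo-monotone games whose pseudo-gradient has a Lipschitz Jacobian, we give an algorithm that, with high probability, plays an approximate critical point within polynomially many rounds. The players share a schedule and a bound on the problem constants, but exchange no messages. If the pseudo-gradient is also bounded away from zero, or is strongly pseudo-monotone, the whole sequence of play converges to the set of critical points, with a polynomially decaying gap. We then show that variational stability, the property on which the usual mirror descent analysis rests, does not suffice. There are smooth, convex, strongly variationally stable $N$-player games that numerical residuals solve in polynomially many rounds, but on which every comparison-based rule needs $2^{N^{\Omega(1)}}$ rounds in the worst case.

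## I. INTRODUCTION

In many multi-agent systems, a participant has no model of its objective and can learn only from the outcomes of its actions. Huang and Hu [1] showed that little feedback is needed for this. Their players form a pseudo-gradient estimate from the *residual*, the difference between two consecutive realized costs, and pass it to mirror descent. Play converges in pseudo-monotone plus games, even when the costs arrive late.

The residual is still a number. An occupant of a building or a user of a service may be able to say only whether today was worse than yesterday. Nash equilibria depend only on such comparisons, so one may hope that the magnitude of the residual is dispensable. However, the standard convergence proofs add up the partial gradients of different players, and comparisons conceal the relative scales of these gradients. The concealed scales can change from one action profile to the next. This work asks whether the sign of the residual is enough for efficient learning in the non-monotone classes that motivate [1].

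*Related Work:* Bandit learning in monotone games was analyzed by Bravo et al. [2] and extended to delayed rewards by Héliou et al. [4]. The residual estimate is due to Zhang et al. [3]. These works, like [1], use numerical costs. The proof in [1] needs pseudo-monotonicity plus only to obtain the variational stability of [5].

For a single objective, the direction of the gradient can be recovered from comparisons [6], [7], and our Lemma 1 is a version of that procedure. For games, Barakat [8] developed a theory of ordinal regret and proved last-iterate convergence in ordinal potential games. Liu et al. [9] studied equilibrium computation from rankings.

Our update is of Frank–Wolfe, or generalized fictitious play, type [10]. Its gap is a known Lyapunov function for *monotone* operators [11]. For that class, Hough [12] proved asymptotic convergence, and Chen and Mazumdar [13] gave rates for smoothed variants. We smooth by sampling from a cube, as in [14]. The first-order criterion for pseudo-monotonicity is classical [15]. Our Lemma 4 is close in spirit to the theorem of Bianchi et al. [16] that if $F$ and $-F$ are both pseudo-monotone on $\mathbb R^n$, then $F$ is a positive function times an affine map with skew-symmetric linear part. Our lower bound uses the query complexity of Brouwer fixed points [17], [18].

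*Contributions:* First, we show that one delayed comparison bit per player and round suffices to visit an approximate critical point of any smooth pseudo-monotone game in polynomially many rounds. To our knowledge, no such bound was known for this class. The main new ingredient is a rigidity property: along a path of approximate solutions on which the operator is not small, a pseudo-monotone operator behaves like a monotone one multiplied by a polynomially bounded factor.

Second, we prove an exponential separation between numerical and ordinal feedback in strongly variationally stable games. It holds even with central coordination and no delays. Thus pseudo-monotonicity and variational stability, which play the same role in the analysis of [1], lead to very different complexities once magnitudes are withheld.

These are complexity results. The degree of our polynomial is large and has not been optimized. Unlike [1], we require a Lipschitz Jacobian and let the players take turns in exploring. Convergence of the whole sequence of play is proved only under the additional conditions in Theorem 1(ii).

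*Basic Notations:* The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. We write $DF$ for the Jacobian of $F$, $\operatorname{conv}$ for the convex hull, and $t\mathcal X:=\{tx:x\in\mathcal X\}$. The letter $C$ denotes absolute constants that may change between occurrences. We write $O_M(a)$ for a quantity of norm at most $M^Ca$.

## II. SETUP AND PRELIMINARIES

### A. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x^i$ in a compact convex set $\mathcal X^i\subset\mathbb R^{n^i}$ with nonempty interior. Its cost $J^i$ is continuous on $\mathcal X:=\prod_i\mathcal X^i\subset\mathbb R^n$ and differentiable in $x^i$. The pseudo-gradient is $F:=[F^i]_i$, where $F^i:=\nabla_{x^i}J^i$. Each player places the origin of its coordinates in the interior of its own set.

**Assumption 1.** The players know an integer $M_1\ge n$ such that
$$[-1/M_1,1/M_1]^n\subseteq\mathcal X\subseteq\{x:\|x\|\le M_1\}.$$
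On $\mathcal X$, we have $\|F\|\le M_1$ and $\|DF\|\le M_1$, and $DF$ is $M_1$-Lipschitz.

**Assumption 2.** $F$ is pseudo-monotone: for all $x,y\in\mathcal X$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

The "plus" property is not required. We call $F$ *$\mu$-strongly pseudo-monotone* if the conclusion holds with $\mu\|y-x\|^2$ in place of $0$.

**Definition 1.** The gap of $x\in\mathcal X$ is $\operatorname{Gap}(x):=\max_{y\in\mathcal X}\langle F(x),x-y\rangle$. A *critical point* (CP) is a profile with zero gap.

If each $J^i$ is convex in $x^i$, the gap bounds the sum of the players' gains from unilateral deviations, and the CPs are the Nash equilibria.

### B. Setup for Delayed Sign Feedback

Let $\hat X_k$ be the profile played in round $k$. The only feedback to player $i$ is the bit
$$b^i_k:=\mathbb 1\{J^i(\hat X_k)-J^i(\hat X_{k-1})>0\}.$$
It arrives, with its timestamp, at the end of round $\lceil k+d^i_k\rceil$.

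**Assumption 3.** The delays satisfy $0\le d^i_k\le\bar d(k):=k^{\alpha_d}+\bar d$, for known constants $\bar d\ge0$ and $0\le\alpha_d<1$.

Within this bound, delays may differ between players and may be chosen adversarially. The players share a clock and a fixed schedule of turns. They observe neither the actions nor the bits of others.

### C. Restricted Gaps and Parameters

For $0\le t\le1$ and $x\in t\mathcal X$, define the restricted gap
$$V_t(x):=\max_{y\in t\mathcal X}\langle F(x),x-y\rangle\ \ge0 .$$
The algorithm runs in stages $M=M_1,2M_1,4M_1,\dots$. Assumption 1 holds with each such $M$. Stage $M$ uses
$$\rho:=M^{-c},\qquad \eta:=\rho^2,\qquad \tau:=\rho^{1/2},\qquad \bar t:=1-M^{-4}.$$
Here $c$ is a sufficiently large absolute integer. None of the constants $C$ depends on $c$, so $O_M(\rho^a)$ is smaller than any fixed power of $1/M$ that we need, for each fixed $a>0$. After fixing $c$, we require $M_1\ge M_0$, where $M_0$ is a sufficiently large absolute constant. In particular, $M\ge256$ and $e^{-M/2}\le\rho$.

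We will often use the following two consequences of Assumption 1:
$$\bar t\mathcal X+[-M^{-5},M^{-5}]^n\subseteq\mathcal X,\qquad V_{t'}(x)\le V_t(x)+(t'-t)M^2\quad(t\le t'). \tag{1}$$

## III. BANDIT LEARNING FROM THE SIGN OF THE RESIDUAL

### A. Ordinal Response Estimate

A *probe* of player $i$ at a profile $y$, in a direction $w$ with $\|w\|\le2$, proceeds as follows. In some round $k$, everyone plays $y$. In round $k+1$, player $i$ alone moves to $y^i+\rho^3w$. Everyone then plays $y$ for $\lceil\bar d(k+1)\rceil$ rounds, by which time $b^i_{k+1}$ has arrived. Each player needs to know only its own component of $y$.

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, and let $y\in\bar t\mathcal X+[-\rho,\rho]^n$. Using a fixed schedule with at most $n(3+3\log_2(1/\rho))$ probes in total, each player $i$ can compute $S^i(y)\in\mathcal X^i$ such that the response $S:=[S^i]_i$ is a Borel function of $y$ and*
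$$\langle F(y),S(y)\rangle\le\min_{s\in\mathcal X}\langle F(y),s\rangle+O_M(\rho^3).$$

The proof is given in Appendix A. With $u$ uniform on $[-1,1]^n$, define the mean response and the smoothed gap by
$$\psi(x):=\mathbb E\,S(x+\rho u),\qquad U_t(x):=\mathbb E\max_{s\in\mathcal X}\langle F(x+\rho u),x-ts\rangle .$$
For $t\le\bar t$ and $x\in t\mathcal X$, we have $U_t(x)\ge0$ and $U_t(x)=V_t(x)+O_M(\rho)$.

### B. Expansion Strategy

The players start at the origin, which solves the game restricted to $0\cdot\mathcal X$. They then enlarge $t\mathcal X$ slowly and move toward their responses, with the aim of keeping the restricted gap small throughout. The following notion measures how far this motion can depart from the monotone case.

**Definition 2.** A vector $\omega$ is a *corrector* at $x$ if
$$v^\top DF(x)v\ge\langle F(x),v\rangle\langle\omega,v\rangle\qquad\text{for all }v\in\mathbb R^n .$$

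Equivalently, the Jacobian of $e^{-\langle\omega,\cdot\rangle}F$ at $x$ has a positive semidefinite symmetric part. Correctors are used only in the analysis. Wherever $\phi(x):=-\langle F(x),x\rangle$ is positive, put
$$G(x):=\frac{F(x)}{\phi(x)},\qquad Q(x):=DG(x)\,x,\qquad \omega_\star(x):=\nabla\log\phi(x)-Q(x).$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and let $x\in\bar t\mathcal X$.*

*(i) If $F(x)\ne0$, there is a corrector at $x$ of norm at most $3M/\|F(x)\|$.*

*(ii) If $\phi(x)>0$, then $\omega_\star(x)$ is a corrector at $x$, and $\langle Q(x),x\rangle=1$.*

*(iii) If $F$ is $(1/M)$-strongly pseudo-monotone, then $-M^CF(x)$ is a corrector at $x$ for some absolute $C$.*

**Lemma 3.** *Suppose Assumptions 1 and 3 hold. Let $x\in t\mathcal X$ and $t^+:=t+\rho^3\le\bar t$. Let $\bar S\in\mathcal X$ satisfy $\|\bar S-\psi(x)\|_\infty\le M\rho$, and set $v:=t\bar S-x$ and $x^+:=x+\eta v$. Then*
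$$\langle F(x),v\rangle=-U_t(x)+O_M(\rho), \tag{2}$$
*and every corrector $\omega$ at $x$ satisfies*
$$U_{t^+}(x^+)\le e^{\langle\omega,\,x^+-x\rangle-\eta}\,U_t(x)+O_M\big((1+\|\omega\|)\rho^3\big). \tag{3}$$

Both lemmas are proved in Appendix B. The term $\langle\omega,x^+-x\rangle$ in (3) can be much larger than $\eta$. Moreover, correctors need not form a gradient field, so these terms could conceivably accumulate as play circulates. The next lemma rules this out near the solution set. Define
$$\Sigma_t:=\{x\in t\mathcal X:\ V_t(x)\le2\tau,\ \|F(x)\|\ge M^{-3}\}.$$

**Lemma 4 (Rigidity).** *Suppose Assumptions 1 and 2 hold, and let $M^{-6}\le t\le\bar t$. Then $\phi>0$ and $\omega_\star=O_M(1)$ on $\Sigma_t$. If $z_0,\dots,z_R\in\Sigma_t$ is a path with steps of length at most $\tau^{1/24}$ and total length at most $M^3$, then*
$$\Big|\sum_{l=0}^{R-1}\langle\omega_\star(z_l),z_{l+1}-z_l\rangle\Big|\le C\log M .$$

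The proof is given in Appendix C. Bounding the terms separately would give only $M^C$. Since the sum appears in an exponent in (3), the logarithm is what makes the final bound polynomial.

### C. The Algorithm and Its Convergence

---

**Algorithm 1.** Learning from delayed signs (player $i$)

**Initialize** $X^i\leftarrow0$ and $t\leftarrow0$.

**For** each stage $M=M_1,2M_1,4M_1,\dots$, **while** $t+\rho^3\le\bar t$:

1. Repeat $\rho^{-3}$ times: privately draw $u^i$ uniformly from $[-1,1]^{n^i}$, and run the probes of Lemma 1 with base action $X^i+\rho u^i$.
2. Let $\bar S^i$ be the average of the responses obtained.
3. Set $X^i\leftarrow X^i+\eta(t\bar S^i-X^i)$, and then $t\leftarrow t+\rho^3$.

---

By convexity, $X\in t\mathcal X$ throughout. By (1), every action played is feasible.

**Theorem 1.** *Suppose Assumptions 1–3 hold with $M_1\ge M_0$, and all players follow Algorithm 1. Stage $M$ ends by round*
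$$T(M):=\big((4+\bar d)M^{7c}\big)^{1/(1-\alpha_d)} .$$
*With probability at least $1-2e^{-M_1}$, the following hold.*

*(i) Some round $k\le T(M_1)$ has $\operatorname{Gap}(\hat X_k)\le1/M_1$.*

*(ii) Suppose in addition that $\|F\|\ge1/M_1$ on $\mathcal X$, or that $F$ is $(1/M_1)$-strongly pseudo-monotone. Then every round $k>T(M_1)$ satisfies*
$$\operatorname{Gap}(\hat X_k)\le\Big(\frac{4+\bar d}{k^{1-\alpha_d}}\Big)^{1/(7c)} .$$
*In particular, the actual sequence of play converges to the set of CPs.*

The proof is given in Appendix D. Since $M_1$ may be increased to $1/\varepsilon$, part (i) reaches gap $\varepsilon$ in a number of rounds polynomial in $n$, $1/\varepsilon$, $\bar d$ and the constants of the game, for fixed $\alpha_d$.

The first condition in (ii) holds for large enough $M_1$ whenever $F$ has no zero. This is the case in the thermal load model of [1], where additional consumption is always costly and only the constraints prevent a building from reducing it.

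## IV. A LOWER BOUND UNDER VARIATIONAL STABILITY

A CP $x_*$ is *$\mu$-strongly variationally stable* if
$$\langle F(x),x-x_*\rangle\ge\mu\|x-x_*\|^2\qquad\text{for all }x\in\mathcal X. \tag{4}$$
This is the inequality that strong pseudo-monotonicity gives when one of the two points is $x_*$.

A *comparison-based rule* is any randomized procedure that selects the entire action profile in every round. It learns immediately how each player ranks all profiles played so far, ties included. Algorithm 1 uses less information than this.

**Theorem 2.** *There are absolute constants $a,C>0$ such that, for infinitely many $N$, there is a family of $N$-player games on $[-1,1]^N$ with the following properties.*

*(i) Each game satisfies Assumption 1 with $M_1\le N^C$, has costs that are convex in the player's own action, and has $\|F\|\ge1$. Its unique Nash equilibrium $x_*$ satisfies (4) with $\mu=1/N$.*

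*(ii) For every comparison-based rule, there is a game in the family in which, with probability at least $1-2^{-N^a}$, all rounds $k\le2^{N^a}$ satisfy*
$$\operatorname{Gap}(\hat X_k)\ge1\qquad\text{and}\qquad\|\hat X_k-x_*\|_1\ge3N/4 .$$

The proof is given in Appendix E.

The same games are easy with numerical residuals. Using $N$ one-sided differences, the players can estimate $F$ to within any $\gamma\in(0,1)$. By (4), a projected step of size $\gamma$ then gives
$$\|x^+-x_*\|^2\le(1-2\gamma/N)\|x-x_*\|^2+\gamma^2N^C .$$
Hence accuracy $\varepsilon$ takes a number of rounds polynomial in $N$ and $1/\varepsilon$.

## V. CONCLUSION

In smooth pseudo-monotone games, the sign of the residual suffices to visit an approximate critical point in polynomially many rounds, despite heterogeneous and growing delays. Under strong variational stability alone, losing the magnitude has an exponential cost. Two questions remain open. The first is whether Theorem 1(ii) extends to all smooth pseudo-monotone games. Our analysis stops once $F$ becomes very small: such a profile is an approximate CP, but the players may be unable to recognize it. The second is the best possible degree of the polynomial.

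## APPENDIX

### A. Proof of Lemma 1

Fix a player $i$, and write $g:=F^i(y)$ and $\zeta:=2M\rho^3$. By Taylor's theorem, a probe in direction $w$ that returns $1$ implies $\langle g,w\rangle\ge-\zeta$. A probe that returns $0$ implies $\langle g,w\rangle\le\zeta$. The player proceeds in three steps.

First, it probes each coordinate vector $e_j$ and reverses that vector if the answer is $0$. Afterwards, $g_j:=\langle g,e_j\rangle\ge-\zeta$ for all $j$.

Second, it scans the coordinates while keeping a current leader $l$. It probes $e_j-e_l$ and makes $j$ the leader if the answer is $1$. The final leader, denoted by $*$, satisfies $g_*\ge g_j-n\zeta$ for all $j$.

Third, for each $j$ it bisects $[0,1]$ using the directions $e_j-\lambda e_*$. The endpoints of the current interval satisfy
$$g_j-\lambda_{\rm low}\,g_*\ge-\zeta,\qquad g_j-\lambda_{\rm high}\,g_*\le n\zeta .$$
After $\lceil3\log_2(1/\rho)\rceil$ probes, the lower endpoint $\lambda_j$ satisfies $g_j=\lambda_jg_*+O_M(\rho^3)$.

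Put $\hat g:=\sum_j\lambda_je_j$. Since $g_*\ge-\zeta$, we have $g=\max\{g_*,0\}\,\hat g+O_M(\rho^3)$. A fixed minimizer $S^i(y)$ of $\langle\hat g,\cdot\rangle$ over $\mathcal X^i$ is therefore $O_M(\rho^3)$-optimal for $g$. Summing over the players gives the inequality. The response is determined by finitely many comparisons of continuous functions of $y$, so it is Borel. ∎

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $A:=DF(x)$. If $u\perp F(x)$, then Assumption 2 gives $\langle F(x+su),u\rangle\ge0$ for small $s>0$. Hence
$$u^\top Au\ge0\qquad\text{for all }u\perp F(x). \tag{5}$$

(i) Let $e:=F(x)/\|F(x)\|^2$, and apply (5) to $u=v-\langle F(x),v\rangle e$. Expanding shows that $(A+A^\top)e-(e^\top Ae)F(x)$ is a corrector. Its norm is at most $3M/\|F(x)\|$.

(ii) Differentiating $\langle G(x),x\rangle=-1$ gives $x^\top DG\,v=-\langle G,v\rangle$ for all $v$. Taking $v=x$ yields $\langle Q(x),x\rangle=1$. Also,
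$$A=\phi\,DG+G\,\nabla\phi^\top .$$
The vector $u:=v+\langle G,v\rangle x$ is orthogonal to $G$, so (5) gives
$$0\le u^\top DG\,u=v^\top DG\,v+\langle G,v\rangle\langle Q,v\rangle .$$
It follows that $v^\top Av\ge\langle F,v\rangle\langle\nabla\log\phi-Q,v\rangle$.

(iii) In this case (5) improves to $u^\top Au\ge\|u\|^2/M$. Suppose first that $\|F(x)\|\ge M^{-7}$. Write $v=u+se$ with $s=\langle F(x),v\rangle$ and $e$ as in (i). Completing the square gives
$$v^\top Av\ge\|u\|^2/M-2M\|u\|\,|s|\,\|e\|-Ms^2\|e\|^2\ge-M^Cs^2 .$$

Now suppose that $\|F(x)\|<M^{-7}$. A CP $x_*$ exists, because $F$ is continuous and $\mathcal X$ is compact and convex. Strong pseudo-monotonicity gives $\|x-x_*\|\le M\|F(x)\|<M^{-6}$. By (1), $x_*$ is interior, so $F(x_*)=0$. Thus $v^\top DF(x_*)v\ge\|v\|^2/M$ for every $v$. Since $DF$ is $M$-Lipschitz, $v^\top Av\ge0$, and the claim holds in this case too. ∎

*Proof of Lemma 3.* Fix $x$ and $x^+$. For a fresh uniform $u$, put $y:=x+\rho u$ and $y^+:=x^+ +\rho u$. Their laws have total variation distance at most $\|x^+-x\|_1/(2\rho)=O_M(\rho)$. Since $S$ is bounded by $M$,
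$$t\psi(x)-x=v+O_M(\rho),\qquad t\psi(x^+)-x=v+O_M(\rho). \tag{6}$$
By Lemma 1 and the Lipschitz continuity of $F$,
$$U_t(x)=\mathbb E\langle F(y),x-tS(y)\rangle+O_M(\rho^3)=\langle F(x),x-t\psi(x)\rangle+O_M(\rho).$$
Together with (6), this proves (2).

Replacing $t^+$ by $t$ changes the smoothed gap by $O_M(\rho^3)$. Lemma 1 therefore gives
$$\begin{aligned}
U_{t^+}(x^+)\le{}&\mathbb E\langle F(y),x-tS(y^+)\rangle+\eta\,\mathbb E\langle F(y^+),v\rangle\\
&+\mathbb E\langle F(y^+)-F(y),\,x-tS(y^+)\rangle+O_M(\rho^3).
\end{aligned}$$
The first term is at most $U_t(x)$. The second equals $\eta\langle F(x),v\rangle+O_M(\rho^3)$. Since $DF$ is Lipschitz,
$$F(y^+)-F(y)=\eta\,DF(x)v+O_M(\rho^3).$$
By (6), the third term thus equals $-\eta\,v^\top DF(x)v+O_M(\rho^3)$. Using the corrector inequality and then (2), we obtain
$$U_{t^+}(x^+)\le\big(1-\eta+\eta\langle\omega,v\rangle\big)U_t(x)+O_M\big((1+\|\omega\|)\rho^3\big).$$
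Since $U_t(x)\ge0$ and $1+s\le e^s$, inequality (3) follows. ∎

### C. Proof of Lemma 4

For $x\in\Sigma_t$,
$$\phi(x)=t\max_{s\in\mathcal X}\langle-F(x),s\rangle-V_t(x)\ge M^{-10}-2\tau\ge M^{-11}.$$
Let $\Sigma':=\{x\in\operatorname{conv}\Sigma_t:\phi(x)\ge M^{-12}\}$. A ball of radius $\tau^{1/25}$ about a point of $\Sigma'$ lies in $\mathcal X$ by (1), and $\phi\ge M^{-13}$ on it. On such a ball, $G$, $DG$, $Q$ and $\nabla\log\phi$ are bounded and Lipschitz with constants $O_M(1)$. This proves the first assertion. All expansions of these functions below take place inside such balls.

*Step 1: approximate solutions lie almost in one another's tangent hyperplanes.* Let $x\in\Sigma_t$ and $w\in t\mathcal X$. The point $w':=w+2\tau F(x)/\|F(x)\|^2$ lies in $\mathcal X$ and satisfies $\langle F(x),w'-x\rangle\ge0$. By Assumption 2, $\langle F(w'),w'-x\rangle\ge0$. Since $w'-w=O_M(\tau)$,
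$$\langle F(w),x-w\rangle\le M^C\tau\qquad\text{for all }w\in t\mathcal X. \tag{7}$$
The left side is affine in $x$, so (7) holds for all $x\in\operatorname{conv}\Sigma_t$.

Now let $x,y\in\operatorname{conv}\Sigma_t$. Applying (7) to $y$, with $w=x$, gives $\langle F(x),y-x\rangle\le M^C\tau$. Applying it to $x$, with $w=x+\tau^{1/2}(y-x)$, gives $\langle F(w),y-x\rangle\ge-M^C\tau^{1/2}$. Since $F(w)=F(x)+O_M(\tau^{1/2})$, we conclude that $\langle F(x),y-x\rangle=O_M(\tau^{1/2})$. Consequently,
$$\langle G(x),y\rangle=-1+O_M(\tau^{1/2})\qquad\text{for all }x,y\in\Sigma'. \tag{8}$$

*Step 2: reciprocity.* Define $L(x,y):=\langle Q(x),y\rangle$. It is linear in $y$, and $L(x,x)=1$ by Lemma 2(ii). We claim that
$$L(x,y)\,L(y,x)=1+O_M(\tau^{1/4})\qquad\text{for all }x,y\in\Sigma'. \tag{9}$$
Let $\alpha=\pm\tau^{1/4}$ and $x':=(1+\alpha)x$. By (8) and Taylor's theorem,
$$\langle G(x'),y\rangle=-1+\alpha L(x,y)+O_M(\tau^{1/2}).$$
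Choose $\beta$ so that $y':=(1+\beta)y$ satisfies $\langle G(x'),y'\rangle=-1$. Then $\beta=\alpha L(x,y)+O_M(\tau^{1/2})$.

Since also $\langle G(x'),x'\rangle=-1$, we have $\langle F(x'),y'-x'\rangle=0$. Assumption 2 gives $\langle G(y'),y'-x'\rangle\ge0$, that is, $\langle G(y'),x'\rangle\le-1$. On the other hand,
$$\begin{aligned}
\langle G(y'),x'\rangle&=(1+\alpha)\big(-1+\beta L(y,x)+O_M(\tau^{1/2})\big)\\
&=-1+\alpha\big(L(x,y)L(y,x)-1\big)+O_M(\tau^{1/2}).
\end{aligned}$$
Using both signs of $\alpha$ proves (9). Since $L=O_M(1)$, it follows that $M^{-C}\le|L|\le M^C$ on $\Sigma'\times\Sigma'$.

*Step 3: a multiplicative identity.* Put $h:=\tau^{1/24}$. Divide the given path into $I\le M^3/h+1$ consecutive pieces, each of length at most $2h$. Call their endpoints $y_0,\dots,y_I$, and let $P$ be the polygonal line through these endpoints. Every point of $P$ lies in $\operatorname{conv}\Sigma_t$ and within $2h$ of $\Sigma_t$, so $P\subseteq\Sigma'$. The function $L$ is continuous and nonzero on the connected set $P\times P$, and equals $1$ on the diagonal. Hence
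$$M^{-C}\le L\le M^C\qquad\text{on }P\times P. \tag{10}$$

Let $H(r,s):=2rs/(r+s)$ be the harmonic mean, and let $\bar y_j:=(y_j+y_{j+1})/2$. For $y\in P$, linearity gives $2L(y,\bar y_j)=L(y,y_j)+L(y,y_{j+1})$. By (9) and (10), this becomes
$$L(\bar y_j,y)=H\big(L(y_j,y),L(y_{j+1},y)\big)+O_M(\tau^{1/4}). \tag{11}$$
Fix $j,l<I$, and write $a_{rs}:=L(y_{j+r},y_{l+s})$ for $r,s\in\{0,1\}$. Apply (11) at $y=y_l$, $y_{l+1}$ and $\bar y_l$. Linearity in the second argument yields
$$H(a_{00}+a_{01},\,a_{10}+a_{11})-H(a_{00},a_{10})-H(a_{01},a_{11})=O_M(\tau^{1/4}).$$
By direct calculation, the left side equals
$$\frac{2(a_{00}a_{11}-a_{01}a_{10})^2}{(a_{00}+a_{10})(a_{01}+a_{11})(a_{00}+a_{01}+a_{10}+a_{11})}.$$
Set $\lambda_{j,l}:=\log L(y_j,y_l)$. In view of (10), we obtain
$$\lambda_{j+1,l+1}-\lambda_{j+1,l}-\lambda_{j,l+1}+\lambda_{j,l}=O_M(\tau^{1/8}).$$
Sum first over $0\le j<l$, using $\lambda_{l,l}=0$, and then over $0\le l<I$. The result is
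$$\sum_{l<I}\lambda_{l,l+1}=\lambda_{0,I}+O_M(I^2\tau^{1/8}). \tag{12}$$

*Step 4: summation.* We have $\langle Q(y_l),y_{l+1}-y_l\rangle=L(y_l,y_{l+1})-1$. This is $O_M(h)$, so it equals $\lambda_{l,l+1}+O_M(h^2)$. The $l$-th piece of the path therefore contributes
$$\langle\omega_\star(y_l),y_{l+1}-y_l\rangle+O_M(h^2)=\log\frac{\phi(y_{l+1})}{\phi(y_l)}-\lambda_{l,l+1}+O_M(h^2)$$
to the sum in the lemma. By (12), the whole sum equals
$$\log\frac{\phi(y_I)}{\phi(y_0)\,L(y_0,y_I)}+O_M\big(Ih^2+I^2\tau^{1/8}\big).$$
The error is $O_M(\tau^{1/24})$, which is at most $1$ in absolute value. The logarithm is at most $C\log M$ in absolute value, by (10) and the bounds on $\phi$. ∎

### D. Proof of Theorem 1

*Number of rounds.* Stage $M$ has at most $\rho^{-3}$ iterations, each computing $\rho^{-3}$ responses. By Lemma 1, the stages up to $M$ use at most $M^{7c}$ probes in total. If they end in round $T$, each probe takes at most $(4+\bar d)T^{\alpha_d}$ rounds. Hence $T\le T(M)$.

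*Sampling error.* Within a stage, denote the successive states by $(X_m,t_m)$, for $0\le m\le K$. Given the past, the responses in iteration $m$ are independent, with mean $\psi(X_m)$ and coordinates in $[-M,M]$. By Hoeffding's inequality, the probability that
$$\|\bar S_m-\psi(X_m)\|_\infty\le M\rho \tag{13}$$
fails at some iteration of the stage is at most $2M\rho^{-3}e^{-1/(2\rho)}\le e^{-M}$. Thus (13) holds in all stages with probability at least $1-2e^{-M_1}$. We work on this event.

**Claim.** *Suppose a stage starts with $V_{t_0}(X_0)\le\rho^{2/3}$. Suppose also that $\|F(X_m)\|\ge M^{-3}$ for all $m<K$, or that $F$ is $(1/M)$-strongly pseudo-monotone. Then $V_{t_m}(X_m)\le\tau$ for all $m\le K$, and $V_{t_K}(X_K)\le\rho^{3/4}$.*

Assume inductively that the bound $\tau$ holds up to some index $m<K$. Put $m_0:=\max\{0,m+1-M/\eta\}$. We first choose correctors $\omega_l=O_M(1)$ at $X_l$, for $m_0\le l\le m$, such that
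$$\sum_{l=j}^m\langle\omega_l,X_{l+1}-X_l\rangle\le C\log M+\frac{(m+1-j)\eta}{2}\qquad(m_0\le j\le m+1). \tag{14}$$
There are three cases.

- **$F$ is strongly pseudo-monotone.** Use Lemma 2(iii). By (2), each term in (14) is $O_M(\eta\tau)$, hence at most $\eta/2$.

- **The lower bound on $\|F(X_l)\|$ holds, and $t_m\le M^{-6}$.** Use Lemma 2(i). Then $\|\omega_l\|\le3M^4$ and $\|X_{l+1}-X_l\|\le2M^{-5}\eta$. Each term is again at most $\eta/2$.

- **The lower bound on $\|F(X_l)\|$ holds, and $t_m>M^{-6}$.** For $m_0\le l\le m$, we have $X_l\in t_m\mathcal X$ and $t_m-t_l\le M\rho$. By (1), $V_{t_m}(X_l)\le2\tau$, so $X_l\in\Sigma_{t_m}$. The steps have length at most $2M\eta$, and their total length is at most $2M^2$. Take $\omega_l=\omega_\star(X_l)$. Lemma 4 bounds the sum of the terms with $j\le l<m$ by $C\log M$. The last term is $O_M(\eta)$.

This proves (14). Now iterate (3) from $m_0$ to $m$. There are at most $M/\eta$ error terms, so (14) gives
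$$U_{t_{m+1}}(X_{m+1})\le M^Ce^{-(m+1-m_0)\eta/2}\,U_{t_{m_0}}(X_{m_0})+O_M(\rho).$$
If $m+1<M/\eta$, then $m_0=0$ and the right side is $O_M(\rho^{2/3})$. Otherwise the exponential equals $e^{-M/2}\le\rho$, and the right side is $O_M(\rho)$. In both cases $V_{t_{m+1}}(X_{m+1})\le\tau$, which completes the induction.

Every stage starts with $t_0\le1-16M^{-4}$. Hence $K\ge15M^{-4}\rho^{-3}-1\ge M/\eta$. The final restricted gap is therefore $O_M(\rho)$, which is at most $\rho^{3/4}$. The claim is proved.

*Part (i).* Every profile played in iteration $m$ lies within $O_M(\rho)$ of $X_m$, and $\operatorname{Gap}$ is $O_M(1)$-Lipschitz. Consider the first stage, where $M=M_1$ and $V_0(0)=0$.

If $\|F(X_m)\|<M^{-3}$ for some $m<K$, then $\operatorname{Gap}(X_m)\le2M^{-2}$. Otherwise the claim applies. Since $t_{K-1}\ge1-2M^{-4}$, inequality (1) then gives $\operatorname{Gap}(X_{K-1})\le\tau+2M^{-2}$. In either case, the profiles played in the corresponding iteration have gap at most $1/M$.

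*Part (ii).* The second hypothesis of the claim now holds in every stage. The first passes from stage $M$ to stage $2M$, because $M^{-3c/4}\le(2M)^{-2c/3}$ for $M\ge256$. The claim therefore applies to all stages.

In every stage after the first, $t_m\ge1-17M^{-4}$. Each profile played in such a stage has gap at most
$$\tau+17M^{-2}+O_M(\rho)\le1/M .$$
A round $k$ in stage $M$ satisfies $k\le T(M)$, which gives the stated rate. Finally, $\operatorname{Gap}$ is continuous on the compact set $\mathcal X$ and vanishes exactly at the CPs, so the distance from $\hat X_k$ to the set of CPs tends to zero. ∎

### E. Proof of Theorem 2

We use the following theorem of Babichenko [18], which extends [17] to randomized algorithms. We state it for a rescaled cube.

**Fixed-point lower bound.** *There are absolute constants $\lambda,c_0>0$ and $\kappa\in(0,1)$ such that the following holds for all large $p$. Suppose a randomized algorithm has query access to a map $f$ from $[-1/8,1/8]^p$ to itself that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. If, for every such $f$, it finds a point with $\|f(z)-z\|_\infty\le2\kappa$ with probability at least $2/3$, then it makes at least $2^{c_0p}$ queries in the worst case.*

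*Step 1: smoothing.* Extend $f$ to $\mathbb R^p$ by first projecting onto the cube. The projection of a $2\kappa$-fixed point of the extension is a $2\kappa$-fixed point of $f$.

Let $h:=\kappa/\lambda$. Consider the $p+1$ tilings of $\mathbb R^p$ by cubes of side $h$ obtained by shifting the standard tiling by $\frac{jh}{p+1}(1,\dots,1)$, for $0\le j\le p$. Each coordinate of a point is at distance less than $h/(2p+2)$ from the corresponding walls in at most one tiling. Every point is therefore at least that far from all walls in some tiling.

For each cube $B$, take a product $\chi_B$ of rescaled one-dimensional smooth bumps with values in $[0,1]$. It is supported in the interior of $B$ and equals $1$ at distance at least $h/(2p+2)$ from the walls. With $z_B$ the center of $B$, define
$$\tilde f(z):=\frac{\sum_B\chi_B(z)f(z_B)}{\sum_B\chi_B(z)},\qquad g(z):=z-\tilde f(z).$$
The denominator lies in $[1,p+1]$. Thus $\tilde f$ is smooth, its derivatives up to order three are bounded by $p^C$, and each of its values requires at most $p+1$ queries to $f$.

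Moreover, $\|\tilde f-f\|_\infty\le\kappa$, so any $z$ with $\|g(z)\|<\kappa$ solves the fixed-point problem. Since $|\tilde f_j|\le1/8$,
$$g_j(z)z_j=g_j(z)^2+g_j(z)\tilde f_j(z)\ge-|g_j(z)|/8. \tag{15}$$

*Step 2: the games.* There are $p$ groups of $q:=2p^{c_1}$ players, where $c_1\ge2$ is a large absolute integer. Thus $N=pq$. Player $(j,l)$ chooses $x_{jl}\in[-1,1]$. Let $\theta\in\{-1,1\}^N$ satisfy $\theta_{j,2l}=-\theta_{j,2l-1}$ for all $j$ and $l\le q/2$. Put
$$z_j:=\frac1q\sum_lx_{jl},\qquad \gamma_j:=\frac1q\sum_l\theta_{jl}x_{jl},\qquad g_j:=g_j(z).$$
Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$\begin{aligned}
\Lambda&:=\xi\big(2-2\|g\|^2/\kappa^2\big)\prod_j\xi(4\gamma_j-1),\\
R_{jl}&:=g_j+p^{-5}\big(g_jx_{jl}+\tfrac12p^{-2}x_{jl}^2\big),\\
\Phi_{jl}(s)&:=s-\tfrac12\theta_{jl}\sqrt{s^2+p^{-4}},\\
J^{jl}&:=p^5\Lambda\,\Phi_{jl}(R_{jl})+\tfrac12(1-\Lambda)(x_{jl}-2\theta_{jl})^2 .
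\end{aligned}$$
Note that $1/2\le\Phi_{jl}'\le3/2$ and $|\Phi_{jl}''|\le p^2/2$. The family consists of these games for all $f$ and $\theta$.

Where $\Lambda=1$, each cost is an increasing function of $R_{jl}$, which does not involve $\theta$. In that region, $\theta$ affects the magnitudes of residuals but not their signs.

*Step 3: proof of (i).* Regard $J^{jl}$ as a function of the separate arguments $(x_{jl},z,\gamma)$. Its derivatives up to order three are bounded by $p^C$, with $C$ independent of $c_1$. This gives Assumption 1 with $M_1\le N^C$. The dependence of $z$ and $\gamma$ on $x_{jl}$ changes the first two derivatives in $x_{jl}$ by at most $p^C/q$. Choose $c_1$ so that this is at most $p^{-3}$.

With $z$ and $\gamma$ held fixed, the second derivative in $x_{jl}$ is
$$\Lambda\Big[p^{-2}\Phi_{jl}'(R_{jl})+p^{-5}\Phi_{jl}''(R_{jl})(g_j+p^{-2}x_{jl})^2\Big]+1-\Lambda\ \ge\ \tfrac12p^{-2}-2p^{-3}.$$
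Hence each cost is convex in the player's own action for large $p$.

The corresponding first derivative is
$$\Lambda\,\Phi_{jl}'(R_{jl})(g_j+p^{-2}x_{jl})+(1-\Lambda)(x_{jl}-2\theta_{jl}).$$
We have $\Phi_{jl}'(R_{jl})=\Phi_{jl}'(g_j)+O(p^{-3})$ and $s\,\Phi_{jl}'(s)=s-\frac12\theta_{jl}|s|+O(p^{-2})$. Therefore
$$F^{jl}=\Lambda\big(g_j-\tfrac12\theta_{jl}|g_j|\big)+(1-\Lambda)(x_{jl}-2\theta_{jl})+O(p^{-2}). \tag{16}$$

Suppose that $\gamma_j\le1/2$ for every $j$. Since $\sum_l\theta_{jl}=0$, inequality (15) gives
$$\frac1q\sum_l\big(g_j-\tfrac12\theta_{jl}|g_j|\big)(x_{jl}-\theta_{jl})=g_jz_j+\tfrac12|g_j|(1-\gamma_j)\ge\tfrac18|g_j| .$$
If $\Lambda>0$, then $\|g\|_1\ge\kappa/2$. In addition,
$$\langle x-2\theta,x-\theta\rangle=\|x-\theta\|^2+\|x-\theta\|_1,\qquad \|x-\theta\|_1=q\sum_j(1-\gamma_j). \tag{17}$$
Combining these facts with (16), we obtain for large $p$
$$\frac1q\langle F(x),x-\theta\rangle\ge\frac{\Lambda\kappa}{16}+\frac{(1-\Lambda)p}{2}-O(1/p)\ge\frac{\kappa}{32}. \tag{18}$$
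Since $\|x-\theta\|^2\le4pq$ and $q\ge p^2$, this implies $\langle F(x),x-\theta\rangle\ge\|x-\theta\|^2/N$ and $\|F(x)\|\ge1$.

If instead some $\gamma_j>1/2$, then $\Lambda$ vanishes near $x$, and $F(x)=x-2\theta$ exactly. The same two conclusions hold by (17).

Finally, $F(\theta)=-\theta$, so $\theta$ is a CP. Any CP $x$ has $\langle F(x),x-\theta\rangle\le0$ and hence equals $\theta$. This proves (i) with $x_*=\theta$.

*Step 4: proof of (ii).* Let
$$\mathcal V:=\{x:\ \|g(z)\|\ge\kappa\ \text{ and }\ \gamma_j\le1/4\text{ for all }j\}.$$
On $\mathcal V$ we have $\Lambda=1$. By (17) and (18), every $x\in\mathcal V$ satisfies $\|x-\theta\|_1\ge3N/4$ and $\operatorname{Gap}(x)\ge q\kappa/32\ge1$.

Put $T:=\lceil2^{c_0p/4}\rceil$. Suppose, for contradiction, that in every game of the family some fixed rule plays a profile outside $\mathcal V$ within $T$ rounds with probability greater than $1/T$.

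Given query access to $f$, simulate this rule for $T$ rounds, answering the comparisons of player $(j,l)$ according to $R_{jl}$. This takes at most $T(p+1)$ queries and does not involve $\theta$. Draw the signs $\theta_{j,2l}$ independently and uniformly. For any fixed profile and any $j$, Hoeffding's inequality gives $\mathbb P(\gamma_j>1/4)\le e^{-q/64}$. Hence, except with probability at most $Tpe^{-q/64}$, every simulated profile has all $\gamma_j\le1/4$.

Couple the simulation and the true play by giving them the same random seed. On $\mathcal V$, the costs $J^{jl}$ and the functions $R_{jl}$ induce the same rankings. The two runs therefore agree up to and including the first profile outside $\mathcal V$. If that profile has all $\gamma_j\le1/4$, it must have $\|g(z)\|<\kappa$.

For every $f$, the simulation thus finds a $2\kappa$-fixed point, and recognizes it, with probability at least
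$$1/T-Tpe^{-q/64}\ge1/(2T).$$
Repeating it $4T$ times gives success probability greater than $2/3$, using at most $4T^2(p+1)<2^{c_0p}$ queries. This contradicts the fixed-point lower bound.

Consequently, for every rule there is a game in which the first $T$ profiles all lie in $\mathcal V$ with probability at least $1-1/T$. Since $N=2p^{c_1+1}$, we have $T\ge2^{N^a}$ for an absolute $a>0$ and all large $p$. ∎
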